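# The Exact Price of Learning from Candidates and Noises in Large Multi-Class Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately a softmax model with a large number $K$ of classes can be learned from a limited supply of top-scoring classes (candidates) and sampled classes (noises). Let the model be log-linear and correctly specified, with Bayes error $\eta$. For $0<a\le b$ and $a+b\le1$, we show that the best worst-case error attainable with about $K^a$ candidates and $K^b$ noises is
$$\min\Big\{1,\ \frac{1-b}{a}\,\eta\Big\}.$$
A simple stochastic gradient method attains this value. Unless NP = RP, no polynomial-time method with the same access improves on it, whatever loss or predictor it uses. Thus the Bayes error becomes attainable exactly at the exponent $1/2$. At cost $K^{1/101}$, there are models with 99% Bayes accuracy on which the learner cannot reach 1%.

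## 1 Introduction

Retrieval, language modeling and structured prediction all lead to softmax models with a very large number of classes. The likelihood of a log-linear model is easy to optimize in principle, but every gradient involves all $K$ classes. Practical methods inspect only a few.

One way to choose these classes is to sample them. Sampling of alternatives [1], noise-contrastive estimation (NCE) [2] and its ranking version [3] compare the observed label with random classes. These estimators are consistent, but a random class is seldom a serious competitor of the label.

Another way is to search for the classes with the highest current scores, as the structured perceptron does [4]. Han, Huang and Zhang [5] combined the two approaches in Candidates vs. Noises Estimation (CANE). They proved that CANE is consistent, that its update has a cost independent of $K$, and that its asymptotic variance approaches that of maximum likelihood as the probability that the candidates contain the label approaches one. Their analysis fixes $K$ and takes the candidate sets as given. In practice the candidates come from the model being trained. This leaves the main question open: can search and sampling together deliver the accuracy of the full softmax at a total cost nearly independent of $K$?

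In this paper, we show that they cannot, and we find the exact loss of accuracy. We give the learner a perfect search routine, which returns the top classes for any parameter it proposes. With $N_c$ candidates and $N_n\ge N_c$ noises, where both are powers of $K$ and $N_cN_n\le K$, the Bayes error is multiplied in the worst case by
$$\frac{\log(K/N_n)}{\log N_c}.$$
The achievability of the factor $1$ at $N_cN_n=K$ follows from the sampler of Mussmann, Levy and Ermon [6]. To our knowledge, the guarantee below this threshold and the matching lower bound are new.

The algorithm adds one term to two consistent losses. This term is a perceptron step, taken only when the label is missing from the candidates but beats every noise. The lower bound is the main part of the paper. It builds a correctly specified model from a satisfiable formula, in such a way that everything the learner sees can be simulated without a satisfying assignment until the learner asks a query that certifies satisfiability.

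## 2 Learning from Candidates and Noises

An input $x$ gives each class $k\in[K]=\{1,\dots,K\}$ a feature vector $\phi(x,k)\in\mathbb R^d$ of Euclidean norm at most $1$. The inputs have an arbitrary distribution, and the label follows
$$p(k\mid x)=\frac{e^{s_k(x,\theta^*)}}{\sum_{k'=1}^K e^{s_{k'}(x,\theta^*)}},\qquad s_k(x,\theta)=\langle\theta,\phi(x,k)\rangle,\qquad\|\theta^*\|\le R.\tag{1}$$
We take $R\ge2$ and use natural logarithms. The Bayes error is $\eta^*=\mathbb E_x[1-\max_kp(k\mid x)]$.

A parameter $\theta$ ranks the classes by decreasing score, with ties broken by class index. The learner examines an input through two kinds of queries.

- A **candidate query** $\mathrm{Top}(x,\theta,m)$ returns the first $m$ classes and their features. It costs $m$, and $\theta$ is arbitrary.
- A **noise query** returns $\phi(x,k)$ for a class $k$ of the learner's choice. The choice may be random and may depend on everything seen so far.

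An **$(a,b)$-learner** is a randomized algorithm that receives $K,d,R$, draws labeled examples, and predicts the label of an independent test input. For some constant $A$, and with $P=(dR\log K)^A$, its whole run obeys three limits:

1. Its candidate queries have total cost at most $K^aP$.
2. It uses at most $K^bP$ examples and noise queries.
3. Its running time is at most $(KdR)^A$.

Features are rationals with $O(\log(KdR))$ bits. The third limit is generous, since it allows any polynomial amount of computation on the answers. The learner need not estimate $\theta^*$ or predict with a linear score.

## 3 Properties

We begin with the guarantee for Algorithm 1 of Section 4. All proofs are in the supplementary material.

**Theorem 1 (*Achievable Error*).** *Let $\epsilon\in(0,1)$, $e/\epsilon\le N_c\le K$ and $1\le N_n\le K$, and put*
$$\rho=\max\Big\{1,\ \frac{\log(K/N_n)}{\log(\epsilon N_c)}\Big\}.$$
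*Algorithm 1 uses $n=\lceil16R^2/\epsilon^4\rceil$ examples, with $N_c$ candidates and $N_n$ noises for each. For every model (1), its expected classification error is at most*
$$\rho\,\eta^*+3\epsilon+2N_n/K.$$

The number of examples depends on neither $K$ nor $d$. Outside the queries, an update takes $O(d(N_c+N_n))$ arithmetic operations. The next theorem shows that the factor $\rho$ belongs to the problem itself.

**Theorem 2 (*Unavoidable Error*).** *Assume $\mathrm{NP}\ne\mathrm{RP}$. Let $0<a\le b$, $a+b<1$ and $\eta,\epsilon\in(0,1)$. For every $(a,b)$-learner there are models (1), with arbitrarily large $K$ and with $\eta^*\le\eta$, on which its expected error is at least*
$$\min\Big\{1,\ \frac{1-b}{a}\,\eta\Big\}-\epsilon.$$
*This remains true if the learner outputs a list of $o(K)$ classes and errs only when the list misses the label.*

To combine the two theorems, take a learner's worst expected error over the $K$-class models with $\eta^*\le\eta$, and then its limit superior as $K\to\infty$. Let $\mathrm{Err}_{a,b}(\eta)$ be the infimum of this quantity over all $(a,b)$-learners.

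**Corollary 1 (*Exact Trade-off*).** *Assume $\mathrm{NP}\ne\mathrm{RP}$. For $0<a\le b<1$ and $\eta\in(0,1)$,*
$$\mathrm{Err}_{a,b}(\eta)=\min\Big\{1,\ \max\Big\{1,\frac{1-b}{a}\Big\}\,\eta\Big\}.$$
*In particular, if each returned class costs one unit of time, the optimal factor for running time $K^a\,\mathrm{poly}(d,R,\log K)$ is $(1-a)/a$ for every $0<a\le1/2$.*

For example, time $K^{1/3}$ doubles the Bayes error and time $K^{1/4}$ triples it.

## 4 Algorithm

We first give the learning procedure. We then describe informally the models on which it cannot be improved.

### 4.1 A Gated Update

---

**Algorithm 1.** Candidates and noises with a gated perceptron step.

1. Set $\theta_1=0$ and $\alpha=\epsilon/\log(\epsilon N_c)$.
2. For $i=1,\dots,n$:
   - Receive $(x,y)$ and query $\phi(x,y)$. Let $\mathcal C=\mathrm{Top}(x,\theta_i,N_c)$.
   - Draw and query independent uniform classes $z_1,\dots,z_{N_n}\in[K]$.
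   - Set $B=1$ if $y\notin\mathcal C$ and $\theta_i$ ranks no $z_j$ above $y$. Otherwise set $B=0$.
   - Holding $\mathcal C$ and $B$ fixed, put $\theta_{i+1}=\theta_i-\frac{R}{4\sqrt n}\nabla(\ell_1+\ell_2+\alpha\ell_3)(\theta_i)$.
3. Draw $\hat\theta$ uniformly from $\theta_1,\dots,\theta_n$, and predict with $\mathrm{Top}(x,\hat\theta,1)$.

---

Writing $s_k=s_k(x,\theta)$, the three losses are
$$\begin{aligned}
\ell_1(\theta)&=\mathbb I(y\in\mathcal C)\Big(\log\sum_{k\in\mathcal C}e^{s_k}-s_y\Big),\\
\ell_2(\theta)&=\log\Big(e^{s_y}+\sum_{j}e^{s_{z_j}}\Big)-s_y,\\
\ell_3(\theta)&=B\Big(\frac1{N_c}\sum_{k\in\mathcal C}s_k-s_y\Big).
\end{aligned}$$

The first loss corrects mistakes among the top $N_c$ classes. The second detects a likely class whose rank is beyond $K/N_n$. The third acts on the ranks in between.

Under $\theta^*$, a label of constant probability beats the average candidate by at least about $\log N_c$. The other labels in the middle ranks fall short of the average candidate by at most about $\log(K/(N_cN_n))$ on average. The third loss makes progress until these two effects balance, and the balance gives $\rho$.

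### 4.2 The Hard Models

Measure scores in units of $\log K$ and ignore small losses in the exponents. A hard input contains three kinds of classes.

- About $K^a$ *anchors* have the zero feature vector. They fill any affordable list before a class with negative score can enter it.
- About $K^{1-b}$ *spikes* are too rare to be found by noise queries. Their true scores are near $-(1-a-b)$, except for possibly one with true score $a$. The label is almost always a spike.
- The remaining classes are *guards*, which have negligible probability under $\theta^*$. They outrank the spikes when a query violates certain linear constraints.

The label is the exceptional spike with probability just below $(1-a-b)/(1-b)$, so its mean true score is just below zero. We show that, in this situation, it is NP-hard to find a parameter that lifts even a $1/K$ fraction of the spikes above their guards and the anchors. The learner therefore almost always errs, while the Bayes error is about $a/(1-b)$.

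## 5 Application to Candidate Selection

The efficiency result of [5] assumes that the candidates contain the label with high probability. Theorem 2 shows that the existence of such candidates does not make them learnable.

Take $a=b=1/101$ and $\eta=0.01$. In the resulting models, the single candidate $\mathrm{Top}(x,\theta^*,1)$ equals the label with probability at least $0.99$. Yet the learner's list of $o(K)$ classes contains the label with probability at most $\epsilon$.

This applies to CANE with exact top-scoring candidates and uniform noises, to sampled softmax, and to any schedule of hard-negative mining within the budgets. It does not contradict their consistency for fixed $K$. It shows that the total work needed before consistency takes effect can be $K^{1/2-o(1)}$.

## 6 Related Algorithms

The closest positive result is [6], which samples exactly from (1) using the top $m$ classes and an expected $K/m$ uniform ones. A lower bound for sampling would not give Theorem 2, because a learner receives samples from the true model and may query any parameter.

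The parts of Algorithm 1 have separate precedents. The losses $\ell_1$ and $\ell_2$ are conditional likelihoods, as in [1, 3, 5]. Comparing the label with an average of top scores appears in top-$k$ hinge losses [7], and using random classes to gauge its rank appears in WARP [8]. The gate and its error bound are the contributions here.

Osokin, Bach and Lacoste-Julien [9] show that a consistent convex surrogate for the 0-1 loss can have calibration constants that deteriorate with $K$. Their result concerns particular surrogates. The hardness of agnostic halfspace learning [10] concerns adversarial labels and restricts the predictor. The statistical query lower bound of [11] concerns labels corrupted by a noise matrix. In Theorem 2 the labels follow the softmax model exactly and the predictor is unrestricted, while access to the classes is limited.

The reduction uses the low-error PCP of [12]. It also borrows random sparsification of repeated tests [13], lifting to products of variables [14], and the Chebyshev approximation of OR [15].

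## 7 Conclusion

We determined the optimal error of learning a softmax model from $K^a$ candidates and $K^b$ noises for $a\le b$, and hence for every running time $K^a$.

The result is asymptotic and worst-case. It concerns models with far fewer parameters than classes, accessed through the queries of Section 2. Methods that exploit further structure of the features, or that restrict the search to chosen subsets of classes, lie outside this model. When $a>b$ and $a+b<1$, the theorems place the optimal factor between $\max\{1,(1-a)/a\}$ and $(1-b)/a$, and its value remains open.

# Supplementary Material

## A Proofs

We use two published results.

**Low-error PCP [12].** There are constants $\Delta$ and $c>0$ for which the following problem is NP-hard. An instance has at most $N$ variables over an alphabet of size $q=2^{\Theta(\sqrt{\log N})}$ and at most $N$ constraints, each on at most $\Delta$ variables. In a YES instance, some assignment satisfies every constraint. In a NO instance, no assignment satisfies more than a fraction $q^{-c}$ of them.

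**Relative deviations [16, Theorem 5.1].** Let $\hat\nu$ be the empirical measure of $K-1$ or $K$ independent draws from a distribution $\nu$ on $\mathbb R^d$. With probability at least $1-K^{-2}$, every open halfspace $H$ satisfies
$$\nu(H)\le2\hat\nu(H)+O\big(d\log K/K\big),\tag{2}$$
with an absolute implied constant.

Statements about the reductions are for sufficiently large $N$, with all constants fixed.

### A.1 Useful Lemmas

The first lemma gives a random linear test. On the intended solution of a YES instance, the test is a coin flip. In a NO instance, it is nearly constant on every approximately feasible vector.

**Lemma 1.** *There is an absolute integer $c_0$ with the following property. Fix a rational $\pi\in(0,1)$ and $\xi>0$, and put $\omega=N^{-c_0-1}$. A randomized polynomial-time reduction maps a PCP instance to an index set $\Lambda\ni0$, a set $\mathcal L$ of linear forms on $\mathbb R^\Lambda$ with coefficients in $\{0,\pm1\}$, and an efficiently samplable distribution of vectors $z\in\{0,1\}^\Lambda$. Here $N\le|\Lambda|\le N^{c_0}$ and $|\mathcal L|\le N^{c_0}$.*

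*(YES) Some $w^*\in\{0,1\}^\Lambda$ has $w^*_0=1$, satisfies $L(w^*)\ge0$ for all $L\in\mathcal L$, and has $\langle z,w^*\rangle\sim\mathrm{Bernoulli}(\pi)$.*

*(NO) Call $w$ admissible if $|w_0|\le2$ and $L(w)\ge-\omega$ for all $L\in\mathcal L$. With probability $1-o(1)$ over the reduction, every admissible $w$ satisfies*
$$\mathbb P_z\big(|\langle z,w\rangle-\pi w_0|>\xi\big)\le1/N.$$

*Proof.* Let $l=\lceil6\log N/(c\log q)\rceil$. Draw $N^3$ independent *blocks*, each consisting of $l$ independent uniform constraints. A local solution of a block is an assignment to its variables that satisfies all its constraints. A block has at most $q^{\Delta l}\le N^{\Delta(1+6/c)}$ local solutions.

The coordinates are $w_0$, one $w_{i,\sigma}$ for each variable $i$ and letter $\sigma$, and one $w_{v,\psi}$ for each block $v$ and local solution $\psi$. The forms in $\mathcal L$ are
$$w_{i,\sigma},\qquad w_{v,\psi},\qquad w_0-\sum_\sigma w_{i,\sigma},\qquad\pm\Big(w_0-\sum_\psi w_{v,\psi}\Big),\qquad w_{i,\psi(i)}-w_{v,\psi},$$
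where, in the last form, $i$ is a variable of $v$. The size bounds hold with an absolute $c_0$.

To draw $z$, choose a uniform block $v$. Set each $z_{v,\psi}$ to $1$ independently with probability $\pi$, and set all other coordinates to $0$.

In a YES instance, let $w^*_0=1$, and let the other coordinates indicate a satisfying assignment and its restrictions to the blocks. Each block has exactly one nonzero coordinate, so the claim follows.

Consider a NO instance. Fix a set containing at most a fraction $q^{-c/2}$ of the constraints. A block lies inside it with probability at most $q^{-cl/2}\le N^{-3}$. Hence $N$ or more blocks do so with probability at most $\binom{N^3}{N}N^{-3N}\le1/N!$. There are at most $2^N$ such sets. With probability $1-o(1)$, each of them therefore contains fewer than $N$ blocks. Assume that this holds.

Let $w$ be admissible and put $\tau=1/\log^2N$. Since $\omega|\Lambda|\le1/N$,
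$$\sum_\sigma|w_{i,\sigma}|\le3,\qquad\sum_\psi|w_{v,\psi}|\le3$$
for every $i$ and $v$. Give variable $i$ the list $\{\sigma:w_{i,\sigma}\ge\tau/2\}$, which has at most $6/\tau$ letters.

Let $S$ be the set of constraints that can be satisfied with letters from the lists. A uniform choice from each nonempty list satisfies any given constraint in $S$ with probability at least $(\tau/6)^\Delta$. The density of $S$ is thus at most $q^{-c}(6/\tau)^\Delta\le q^{-c/2}$.

If $w_{v,\psi}\ge\tau$, then every letter of $\psi$ is in its list, so $v$ lies inside $S$. Such blocks form a fraction at most $N^{-2}$ of all blocks. Any other block has $\sum_\psi w_{v,\psi}^2\le3\tau$. Given such a block, the mean of $\langle z,w\rangle$ is within $\omega\le\xi/2$ of $\pi w_0$. By Hoeffding's inequality, the probability in the lemma is at most
$$N^{-2}+2\exp\big(-\xi^2/(6\tau)\big)\le1/N.\qquad\square$$

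We need a failure probability smaller than any prescribed inverse power of the dimension. The test must also keep its value in $[0,1]$ on the intended solution, and must vanish there with constant probability. We obtain this by taking an approximate OR of $t$ tests. The exponent of the dimension grows like $\sqrt t$, while the exponent of the failure probability grows like $t$.

We identify linear forms with their coefficient vectors.

**Lemma 2.** *Fix rationals $0<\delta_1<\delta_2<1$ and an integer $C$. A randomized polynomial-time reduction maps a PCP instance to a dimension $d\ge N$, a distinguished coordinate $0$, and an efficiently samplable distribution $\mathcal D$ of tests $u$. Each test consists of linear forms $V_u,G_{u,1},\dots,G_{u,F}$ on $\mathbb R^d$ with norms at most $d$ and rational coefficients of $O(\log d)$ bits. The number $F\le3d$ is the same for all tests. Define*
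$$\mathcal E(\theta)=\mathbb P_{u\sim\mathcal D}\big(V_u(\theta)\le\delta_1\theta_0\ \text{ and }\ G_{u,i}(\theta)\ge0\text{ for all }i\big).$$

*(YES) Some $\vartheta\in\{0,1\}^d$ with $\vartheta_0=1$ satisfies $V_u(\vartheta)\in[0,1]$ and $G_{u,i}(\vartheta)\ge1$ for all $u,i$. Moreover, $\mathbb P_u(V_u(\vartheta)=0)\ge1-\delta_2$.*

*(NO) With probability $1-o(1)$ over the reduction, $\mathcal E(\theta)\le d^{-C}$ for every $\theta\ne0$.*

*Proof.* **Constants.** Choose a rational $\lambda$ with $\delta_1<1-e^{-\lambda}<\delta_2$. Choose a rational $\gamma\in(0,1)$ and an even $r\ge2$ such that
$$(1-\gamma)\big(1-e^{-(1-\gamma)\lambda}-2\gamma\big)>\delta_1,\qquad\frac{\lambda^{r+1}}{(r+1)!}\le\gamma.\tag{3}$$

The Chebyshev polynomial $T_k$ satisfies $|T_k|\le1$ on $[-1,1]$ and $T_k(\frac{t+1}{t-1})\ge\frac12(1+2/\sqrt t)^k$. For large $t$, the latter value is at least $2/\gamma$ when $k=\lceil\sqrt t\log(4/\gamma)\rceil$. The polynomial
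$$Q(j)=\frac1{1+\gamma/2}\left(1-\frac{T_k\big(\frac{t+1-2j}{t-1}\big)}{T_k\big(\frac{t+1}{t-1}\big)}\right)$$
then has $Q(0)=0$ and $Q(j)\in[1-\gamma,1]$ for $j=1,\dots,t$.

Put $\pi=\lambda/t$ and $h=\lfloor\gamma t/r\rfloor$. Fix $t$ so large that $\pi<1$ and
$$(1-\pi)^t\ge1-\delta_2,\qquad\max\{r,2c_0+4\}\le k\le t,\qquad h>Cc_0k.$$
Apply Lemma 1 with this $\pi$ and with $\xi=\gamma/(r2^t)$.

**Construction.** The parameter space is $(\mathbb R^\Lambda)^{\otimes k}$, so $N^k\le d\le N^{c_0k}$. The distinguished coordinate corresponds to $e_0^{\otimes k}$. A test is generated by $t$ independent vectors $z_1,\dots,z_t$ from Lemma 1.

For $I=\{i_1<\dots<i_j\}\subseteq[t]$, write $z_I=z_{i_1}\otimes\dots\otimes z_{i_j}$. Define
$$m_I(\theta)=\big\langle\theta,\ z_I\otimes e_0^{\otimes(k-j)}\big\rangle\qquad(j\le k),$$
and define the vector $w^I(\theta)\in\mathbb R^\Lambda$ by
$$w^I_\iota(\theta)=\big\langle\theta,\ z_I\otimes e_\iota\otimes e_0^{\otimes(k-j-1)}\big\rangle\qquad(j<k).$$
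Then $m_\emptyset=\theta_0$ and $w^I_0=m_I$. Also $\langle z_i,w^I\rangle=m_{I\cup\{i\}}$ whenever $i$ exceeds every element of $I$.

For $\chi\in\{0,1\}^t$, put $\chi_I=\prod_{i\in I}\chi_i$ and expand $Q(\sum_i\chi_i)=\sum_{|I|\le k}Q_I\chi_I$. Set
$$V_u(\theta)=\sum_{|I|\le k}Q_I\,m_I(\theta).$$

Let $\mathcal M$ be the convex hull of the vectors $(\chi_I)_{1\le|I|\le k}$. This polytope does not depend on $N$. Fix a description of it by finitely many rational inequalities. Consider three families of forms:

1. The forms $\theta_0\pm\theta_j$, for every coordinate $j$.
2. The forms $L(w^I(\theta))$, for $L\in\mathcal L$ and $|I|<k$.
3. The slacks of the inequalities describing $\mathcal M$, evaluated at $(m_I(\theta))_I$, with constant terms multiplied by $\theta_0$.

For each form $G$ in these families, include $G(\theta)/\omega+\theta_0$ among the $G_{u,i}$. There are $2d+O(N^{c_0})\le3d$ of them. All norms are $O(\sqrt d/\omega)$, which is at most $d$ because $\sqrt d\ge N^{c_0+2}$.

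**YES instances.** Take $\vartheta=(w^*)^{\otimes k}$. The bits $\chi_i=\langle z_i,w^*\rangle$ are independent and $\mathrm{Bernoulli}(\pi)$. We have $m_I=\chi_I$ and $w^I=\chi_Iw^*$. Every form in the three families is therefore nonnegative, which gives $G_{u,i}(\vartheta)\ge1$. Finally, $V_u(\vartheta)=Q(\sum_i\chi_i)$ lies in $[0,1]$ and vanishes with probability $(1-\pi)^t$.

**NO instances.** Assume the conclusion of Lemma 1 and fix $\theta\ne0$. If all $G_{u,i}(\theta)\ge0$, the first family gives $|\theta_j|\le(1+\omega)\theta_0$ for every $j$. Thus $\mathcal E(\theta)=0$ unless $\theta_0>0$, and by scaling we may take $\theta_0=1$.

For a nonempty $I$ with $|I|\le r$, let $I'=I\setminus\{\max I\}$. Call $I$ *bad* if $w^{I'}$ is admissible and $|m_I-\pi m_{I'}|>\xi$. Conditioning on $(z_i)_{i\in I'}$ and applying Lemma 1 shows that $I$ is bad with probability at most $1/N$.

These events are independent for pairwise disjoint sets. Hence the probability that there are $h$ pairwise disjoint bad sets is at most
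$$2^{th}N^{-h}\le N^{-Cc_0k}\le d^{-C}.$$

Suppose that there are no $h$ such sets and that all $G_{u,i}(\theta)\ge0$. It remains to prove $V_u(\theta)>\delta_1$.

By the third family, $(m_I)_I$ violates each inequality of the fixed polytope $\mathcal M$ by at most $\omega=o(1)$. Its distance from $\mathcal M$ is therefore $o(1)$, uniformly in $\theta$ and $u$. So there is a random vector $\chi\in\{0,1\}^t$ with
$$m_I=\mathbb E\chi_I+o(1)\qquad(|I|\le k).\tag{4}$$
In particular $|m_I|\le2$. By the second family, every $w^I$ is then admissible.

Remove from $[t]$ the union of a maximal family of disjoint bad sets. The remaining set $W$ has at least $t-hr\ge(1-\gamma)t$ elements and contains no bad set. Induction on $|I|$ gives $|m_I-\pi^{|I|}|\le r\xi$ for all $I\subseteq W$ with $|I|\le r$.

Apply the Bonferroni inequalities first to $\chi$ and then to independent $\mathrm{Bernoulli}(\pi)$ bits. Since $r$ is even,
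$$\begin{aligned}
\mathbb P(\chi\ne0)&\ge\sum_{j=1}^r(-1)^{j+1}\binom{|W|}{j}\pi^j-2^tr\xi-o(1)\\
&\ge1-(1-\pi)^{|W|}-\frac{\lambda^{r+1}}{(r+1)!}-\gamma-o(1)\\
&\ge1-e^{-(1-\gamma)\lambda}-2\gamma-o(1).
\end{aligned}$$
By (4) and (3),
$$V_u(\theta)=\mathbb E\,Q\Big(\sum_i\chi_i\Big)+o(1)\ge(1-\gamma)\,\mathbb P(\chi\ne0)-o(1)>\delta_1.\qquad\square$$

### A.2 Proof of Theorem 1

*Proof.* Fix the current parameter $\theta$ and an input $x$. Write $p_k=p(k\mid x)$, let $k^*$ maximize $p_k$, and put $p_*=p_{k^*}$ and $\eta_x=1-p_*$. Let $\hat k$ be the class that $\theta$ ranks first. Define
$$D_j=\mathbb E[\ell_j(\theta)-\ell_j(\theta^*)\mid x],\qquad j=1,2,3,$$
where $\mathcal C$ and $B$ are computed from $\theta$ in both terms.

We use the following consequence of Pinsker's inequality. If $\mu,\nu$ are distributions on a finite set and $\hat\imath$ maximizes $\nu$, then
$$\max_i\mu_i-\mu_{\hat\imath}\le\|\mu-\nu\|_1\le\sqrt{2\,\mathrm{KL}(\mu\|\nu)}.\tag{5}$$

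**The candidates.** The quantity $D_1$ equals $p(\mathcal C)$ times the divergence between the true and fitted distributions conditioned on $\mathcal C$. Thus $D_1\ge0$. If $k^*\in\mathcal C$, then (5) gives
$$p_*-p_{\hat k}\le\sqrt{2D_1}.\tag{6}$$

**The noises.** Insert $y$ at a uniform position among the noises. Given the resulting tuple, the posterior probability of each position is proportional to the probability $p_k$ of its class. Hence $D_2$ is the expected divergence between this posterior and its fitted version.

Let $g$ be the probability that $y=k^*$ and some noise is ranked above $k^*$. Put $S=\sum_jp_{z_j}$, so that $\mathbb ES=N_n/K$. Take $\hat\imath$ to be a position holding the highest-ranked class. On the event defining $g$, this position holds a noise, so the left side of (5) is at least
$$\frac{p_*-S}{p_*+S}\ge1-\frac{2S}{p_*}.$$
Outside this event the left side is nonnegative. Since $S$ is independent of $y$, taking expectations and using Jensen's inequality gives
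$$g\le\sqrt{2D_2}+2N_n/K.\tag{7}$$

**The middle ranks.** Let $v_k=\mathbb P(B=1\mid y=k)$. This is zero on $\mathcal C$, and equals $(1-i/K)^{N_n}$ for a class of rank $i+1$ outside $\mathcal C$. Thus $\sum_kv_k\le K/N_n$. Put
$$h=v_{k^*}p_*,\qquad h'=\sum_{k\ne k^*}v_kp_k\le\eta_x,\qquad M=\log(\epsilon N_c)\ge1.$$

We have $\ell_3(\theta)\ge0$, and concavity gives $N_c^{-1}\sum_{k\in\mathcal C}\log p_k\le-\log N_c$. These facts and the log-sum inequality yield
$$D_3\ge\sum_kv_kp_k\log(N_cp_k)\ge h\log(N_ch)+h'\log\frac{N_cN_nh'}{K}.$$
Now $u\log(u/\epsilon)\ge-\epsilon/e$ for all $u\ge0$, and $\log(K/N_n)\le\rho M$. Hence $D_3\ge hM-h'(\rho-1)M-\epsilon$, and therefore
$$h\le(\rho-1)\eta_x+D_3/M+\epsilon.\tag{8}$$

**Combining the bounds.** If $k^*\notin\mathcal C$, then $p_*=h+g$. Together with (6), this gives $p_*-p_{\hat k}\le\sqrt{2D_1}+h+g$ in all cases. Apply (7), (8) and the inequality $\sqrt{2D}\le D/\epsilon+\epsilon/2$. Since $\alpha=\epsilon/M$,
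$$1-p_{\hat k}\le\rho\eta_x+\frac{D_1+D_2+\alpha D_3}{\epsilon}+2\epsilon+\frac{2N_n}K.\tag{9}$$

The loss $\ell^{(i)}=\ell_1+\ell_2+\alpha\ell_3$ of round $i$ is convex. Its gradient has norm at most $4$, because $\alpha\le1$ and the losses $\ell_1,\ell_3$ are never active together. Expanding $\|\theta_{i+1}-\theta^*\|^2$ and summing over $i$ gives
$$\frac1n\sum_{i=1}^n\big(\ell^{(i)}(\theta_i)-\ell^{(i)}(\theta^*)\big)\le\frac{4R}{\sqrt n}\le\epsilon^2.$$
The example and noises of round $i$ are independent of $\theta_i$. Averaging (9) over inputs and rounds proves the theorem. $\square$

### A.3 Proof of Theorem 2

*Proof.* Suppose that some $(a,b)$-learner has error below $\min\{1,(1-b)\eta/a\}-\epsilon$ on all models with $\eta^*\le\eta$ and sufficiently large $K$. We allow its output to be a list of $o(K)$ classes. We will use it to decide the PCP problem.

**Step 1: Constants.** By increasing $a,b$ slightly and decreasing $\epsilon$, we may assume that $a$ and $b$ are rational. Choose rationals $\delta_1,\delta_2$ and $\kappa\in(0,1]$ with
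$$\frac a{1-b}<\delta_1<\delta_2<1,\qquad\kappa\delta_2<\eta,\qquad\kappa\ge\min\Big\{1,\frac{1-b}a\,\eta\Big\}-\frac\epsilon2.$$
This is possible by taking $\delta_2$ close to $a/(1-b)$. Since $a/\delta_1<1-b$, there are rationals $\beta,\gamma>0$ with
$$\beta\delta_1\ge a+4\gamma,\qquad\beta\le1-b-\gamma.\tag{10}$$

Let $A$ be the learner's constant and put $C'=\lceil(4A+3)/\gamma\rceil$. Apply Lemma 2 with $C=4C'+1$. Choose $K$ with $d^{C'}\le K=O(d^{C'})$ such that $K^a$ and $K^\gamma$ are integers. Put $R=d^2$. Then $P\le d^{4A}$, so
$$PFd\log K\le K^\gamma,\qquad d^{-C}\le K^{-4}.\tag{11}$$
All these quantities are polynomial in $N$.

**Step 2: Features.** The *anchor* is the zero vector. Each test $u$ defines a *spike* and $F$ *guards*:
$$f_u=\beta(\delta_1e_0-V_u),\qquad g_{u,i}=f_u-4G_{u,i}.$$
Their norms are at most $6d$. To match (1), divide every feature by $6d$ and multiply the true parameter by $6d$. This changes no ranking or probability, so we suppress it below.

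Let $\mathcal S$ be the law of $f_u$, and $\mathcal G$ the law of $g_{u,i}$, for $u\sim\mathcal D$ and uniform $i\in[F]$. Let $\mathcal A$ be the point mass at the anchor. Define
$$\nu_0=K^{a+2\gamma-1}\mathcal A+\big(1-K^{a+2\gamma-1}\big)\mathcal G,\qquad\mu_0=\frac{\mathcal S+K^{-\gamma}\mathcal A}{1+K^{-\gamma}}.$$
Both distributions can be sampled without solving the PCP instance.

**Step 3: The decision procedure.** Run the learner on the following *simulated* data, answering its queries exactly and enforcing its limits. Each input is independently *hard* with probability $\kappa$ and *easy* otherwise.

- In an easy input, class $1$ has feature $2e_0$ and all other classes have feature $0$. The label is drawn with weights $(K^2,1,\dots,1)$.
- In a hard training input, the label is uniform and its feature is drawn from $\mu_0$. The other features are independent draws from $\nu_0$.
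- In a hard test input, all $K$ features are independent draws from $\nu_0$.

After the run, draw $K^2$ fresh tests. Accept if some nonzero parameter $\theta$ used in a candidate query and some fresh test satisfy the event defining $\mathcal E(\theta)$. This procedure takes polynomial time.

There are at most $K$ candidate queries. On a NO instance, Lemma 2 and (11) bound the acceptance probability by $o(1)+K\cdot K^2\cdot K^{-4}=o(1)$.

From now on, fix a YES instance and any output of the reduction in Lemma 2. Let $\Omega$ be the event that the simulated run queries some $\theta\ne0$ with $\mathcal E(\theta)>1/K$. Given $\Omega$, the procedure accepts with probability at least $1-e^{-K}$. We will show that $\mathbb P(\Omega)\ge\epsilon/2-o(1)$.

**Step 4: A correctly specified model.** Put $\theta^*=(\log K)\vartheta$. After the rescaling, its norm is at most $6d^{3/2}\log K\le R$. By Lemma 2,
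$$e^{\langle\theta^*,f_u\rangle}=K^{\beta(\delta_1-V_u(\vartheta))},\qquad e^{\langle\theta^*,g_{u,i}\rangle}\le K^{-3}.$$
Define a measure on spikes by
$$\nu_1(f)=K^{a+3\gamma-1}e^{-\langle\theta^*,f\rangle}\mathcal S(f),$$
and let $\zeta$ be its total mass. Since $V_u(\vartheta)\le1$, (10) gives
$$\nu_1\le K^{-b-2\gamma}\mathcal S,\qquad\zeta\le K^{-b-2\gamma}.\tag{12}$$
Let $\nu=(1-\zeta)\nu_0+\nu_1$, and let $\mu$ be the probability measure proportional to $e^{\langle\theta^*,f\rangle}\nu(f)$.

The *real* model mixes easy and hard inputs in the same proportions as before, and its easy inputs are unchanged. In a real hard input, the label $y$ is uniform, its feature is drawn from $\mu$, and the other features are independent draws from $\nu$. The joint probability of the features $\phi_1,\dots,\phi_K$ and the label $y$ is proportional to
$$e^{\langle\theta^*,\phi_y\rangle}\prod_{k=1}^K\nu(\phi_k).$$
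Thus (1) holds exactly. It also holds on easy inputs, because $\vartheta_0=1$.

Dividing $e^{\langle\theta^*,f\rangle}\nu(f)$ by $K^{a+3\gamma-1}$ gives $\mathcal S+(1-\zeta)K^{-\gamma}\mathcal A$, plus a measure of mass at most $K^{-2}$. Hence, in total variation,
$$\mathrm{TV}(\mu,\mu_0)=O(K^{-b-2\gamma}),\qquad\mathrm{TV}(\mu,\mathcal S)=o(1).\tag{13}$$

The largest possible true score in a hard input is $\beta\delta_1\log K$. It is attained exactly by the spikes with $V_u(\vartheta)=0$. The label is such a spike with probability at least $1-\delta_2-o(1)$. The expected number of other such spikes is at most
$$K\cdot K^{a+3\gamma-1-\beta\delta_1}\le K^{-\gamma}.$$
Easy inputs have Bayes error at most $1/K$. Therefore $\eta^*\le\kappa\delta_2+o(1)\le\eta$. By our assumption on the learner,
$$\mathbb P(\text{error in the real run})\le\kappa-\epsilon/2.\tag{14}$$

**Step 5: Coupling the two runs.** Use the same coins for the learner and the same choices of easy or hard inputs. There are at most $K^{b+\gamma}$ training examples. By (13), we change the law of the real run by $o(1)$ if we draw the features of the hard training labels from $\mu_0$, and that of a hard test label from $\mathcal S$.

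After this change, real inputs are obtained from simulated ones by *overwriting* features:

- In a hard test input, choose a uniform label and overwrite its feature by a draw from $\mathcal S$.
- In every hard input, overwrite each non-label feature independently with probability $\zeta$, using a draw from $\nu_1/\zeta$.

All these choices are independent of the simulated run.

Call a simulated hard input *typical* if it has at least $K^aP$ anchors and its draws from $\nu_0$ satisfy (2). The expected number of anchors is at least $K^{a+2\gamma}/2$, whereas $K^aP\le K^{a+\gamma}$. A Chernoff bound and a union bound show that all hard inputs in the run are typical with probability $1-o(1)$.

Condition on a simulated run, including its inputs, in which all hard inputs are typical and $\Omega$ fails. Consider a query $\mathrm{Top}(x,\theta,m)$ on a hard input with $\theta\ne0$. Let $s$ be the last score in the answer. The anchors ensure that $s\ge0$.

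Fewer than $m$ features of $x$ lie in the halfspace $H=\{f:\langle\theta,f\rangle>s\}$. Since $\mathcal G\le2\nu_0$, (2) gives
$$\mathcal G(H)=O(md\log K/K).$$

Suppose that a test $u$ has $\langle\theta,f_u\rangle\ge s$. Then $V_u(\theta)\le\delta_1\theta_0$, because $s\ge0$. Either $u$ satisfies the event defining $\mathcal E(\theta)$, or some $G_{u,i}(\theta)$ is negative. In the second case $g_{u,i}\in H$. Consequently,
$$\mathcal S\{f:\langle\theta,f\rangle\ge s\}\le\mathcal E(\theta)+F\,\mathcal G(H)=O(mFd\log K/K).\tag{15}$$
The values of $m$ sum to at most $K^aP$. By (11), the bounds (15) sum to $O(K^{a+\gamma-1})$ over the whole run.

The two runs give identical answers unless one of the following events occurs.

*(i) A class whose feature was returned in the simulated run is overwritten.* There are at most $2K^{b+\gamma}$ such classes. The probability of this event is at most
$$2K^{b+\gamma}(\zeta+1/K)=o(1).$$

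*(ii) For some candidate query with $\theta\ne0$, an overwritten class of the queried input has a new score of at least $s$.* By (12) and (15), the probability of this event is at most
$$\big(K\cdot K^{-b-2\gamma}+1\big)\cdot O(K^{a+\gamma-1})=O\big(K^{a-b-\gamma}+K^{a+\gamma-1}\big)=o(1).$$
Here the term $1$ accounts for the test label, and the last equality uses $a\le b$.

A query with $\theta=0$ returns the classes $1,\dots,m$ in both runs, so it is covered by (i).

The outputs therefore agree with conditional probability $1-o(1)$. On a hard test input, the label is uniform and independent of the simulated output, so that output contains it with probability $o(1)$. Removing the conditioning gives
$$\mathbb P(\text{error in the real run})\ge\kappa-\mathbb P(\Omega)-o(1).$$
With (14), this yields $\mathbb P(\Omega)\ge\epsilon/2-o(1)$.

The procedure thus accepts YES instances with probability at least $\epsilon/2-o(1)$ and NO instances with probability $o(1)$. Repeating it gives $\mathrm{NP}\subseteq\mathrm{BPP}$. By the self-reducibility of SAT, this implies $\mathrm{NP}=\mathrm{RP}$, a contradiction. $\square$

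### A.4 Proof of Corollary 1

*Proof.* Fix $\epsilon\in(0,1)$ and run Algorithm 1 with $N_c=\lceil3K^a/\epsilon\rceil$ and $N_n=\lceil K^b\rceil$. For large $K$, Theorem 1 applies with $\rho\le\max\{1,(1-b)/a\}$, and $N_n/K\to0$. The iterates have polynomially bounded norm, so computing the gradients to inverse-polynomial precision changes the regret bound by an arbitrarily small amount.

This gives an $(a,b)$-learner whose running time is $(K^a+K^b)\,\mathrm{poly}(d,R,\log K)$. Letting $\epsilon\to0$ proves the upper bound.

For $a+b<1$, the lower bound is Theorem 2. For $a+b\ge1$, no learner beats the Bayes error. Mixing easy inputs with inputs whose features are all zero gives Bayes errors that approach $\eta$ from below.

Finally, an algorithm with running time $K^a\,\mathrm{poly}(d,R,\log K)$ is an $(a,a)$-learner, and Algorithm 1 with $b=a$ has this running time. This proves the last assertion. $\square$
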